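# Filtering with Poisson-Switched Observations: The Critical Observation Density for Homogeneous Linear Dynamics on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abedini, de Wiljes and Dubinkina recently studied filters that observe $N_J$ of $N$ state components, redrawn at random at the jumps of a Poisson process. They determined $N_J$ numerically and found it close to the number of positive Lyapunov exponents. We determine the critical value $p_c$ of $N_J/N$, for every switching rate and every moment of the error, when the drift is linear, homogeneous, connected, unstable and of finite range on a ring. Below $p_c$, the moment is exponentially large in $\min(t,N)$ for every estimator, even with noise-free observations. Above $p_c$, it is bounded for the optimal filter uniformly in large $N$, up to times proportional to $N$, and for all times if $N$ is prime. The value $p_c$ is given by a planar obstacle problem, which we solve for a family of reaction–diffusion chains. For the mean-square error, $p_c$ is at most $\pi$ times the fraction of positive Lyapunov exponents, and the constant $\pi$ is sharp. The Lyapunov spectrum gives no positive lower bound on $p_c$.

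## 1 Introduction

In weather prediction and related applications, a high-dimensional unstable state has to be tracked from observations of only some of its components. Abedini, de Wiljes and Dubinkina [1] proposed choosing these components at random. Under coverage assumptions, which require every component to be strongly correlated with a nearby observed one, they give a component-wise mean-square error of order $\sqrt\varepsilon$, where $\varepsilon$ is the observation variance. For fixed observations they also bound exponential moments [1, Lemmas 3.7 and 3.9]. Since it is hard to decide how many components ensure coverage, they redraw the observed set at a Poisson rate $\lambda$ and learn its size $N_J$ with a bandit algorithm. For the Lorenz 96 model, the learned size lies at or just below the number of positive Lyapunov exponents.

In this article we ask how small $N_J$ can be for *any* filter with dimension-independent error bounds. The drift $f_j(x)=x_{j-1}+x_{j+1}$ illustrates the answer. Half of its Lyapunov exponents are positive. We show that its critical observed fraction for the mean-square error is

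$$
p_c=1-\exp\Big(-\frac2\pi\int_0^{1-\lambda/4}\mathbf K(k)\,dk\Big),\qquad 0<\lambda\le4, \tag{1.1}
$$

where $\mathbf K$ is the complete elliptic integral of the first kind with modulus $k$.

| $\lambda$ | $\downarrow0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|
| $p_c$ | $0.688$ | $0.548$ | $0.400$ | $0.222$ | $0$ |

Under slow switching, observing two thirds of the components is therefore not enough. The cause is a competition between two exponentials. A long-lived gap in the observations is exponentially unlikely, but it can hide an exponentially large error.

Dimension-independent accuracy of a localised ensemble Kalman–Bucy filter with complete observations was proved in [6]. The link between observation operators and unstable directions was studied in [4, 10]. Critical probabilities for Kalman filtering with randomly lost data go back to [16]. Random sensor selection was analysed in [8], and stability criteria for random measurement equations were given in [11]. These three works concern discrete-time systems of fixed dimension, whereas our threshold arises as the dimension grows. In continuous time, [19] bounds the expected covariance by an averaged Riccati equation. That bound assumes that the information matrix has constant conditional mean given the current covariance, which generally fails when observed sets persist.

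Gaps are a known obstruction to random sampling of band-limited functions [3]. Potential theory has been used to bound control energies in [13], and to compute the infinite-horizon cost of steering a stable chain from one end in [2]. Our problem additionally requires the exact trade-off between the length of a gap and its lifetime, and a proof that no other pattern of sensors is more dangerous. The transform identity and contour deformation that we use are in the spirit of the unified transform of Fokas [7].

### 1.1 Main contributions

All results concern the linear drifts of Assumption 2.1.

- In Section 3.1, we identify the exponential size of the error that an observation gap can hide, by matching lower and upper bounds.
- In Section 3.2, we derive the critical density for every switching rate and moment. The lower bound holds for all estimators. The upper bound needs no coverage assumption. It holds for large $N$ up to times proportional to $N$, and for all times when $N$ is prime.
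- In Section 4, we compare the critical density with the Lyapunov count, obtaining the sharp factor $\pi$, and compute it explicitly for reaction–diffusion chains.

## 2 Mathematical background

We use the signal and observation model of [1] on the ring $\mathbb Z/N\mathbb Z$, where $N=N_x$, with a linear drift:

$$
dX_t=AX_t\,dt+\sqrt2\,dW_t,\qquad dY_t=H_{J(t)}X_t\,dt+\sqrt\varepsilon\,dB_t,\qquad X_0\sim\mathcal N(0,I).
$$

Here $0\le\varepsilon\le1$, and $H_J$ selects the components in $J$. Fix $p\in(0,1)$ and $\lambda>0$. At time zero, and at each jump of a Poisson process of rate $\lambda$, the set $J(t)$ is drawn afresh, uniformly among sets of size $N_J=\lceil pN\rceil$. We call $J(\cdot)$ the *schedule*. The schedule, $X_0$, $W$ and $B$ are independent. Vectors and sets on the ring are extended periodically to $\mathbb Z$.

A Laurent polynomial $Q(z)=\sum Q_kz^k$ acts on sequences by $(Qx)_j=\sum_kQ_kx_{j-k}$. We write $\mathbb T$ for the unit circle.

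**Assumption 2.1 (Homogeneous short-range drift).** The matrix $A$ is the action of a real Laurent polynomial $s(z)=\sum_{|k|\le\rho}s_kz^k$ that does not depend on $N$. The chain is connected and unstable:

$$
\gcd\{k\ne0:s_k\ne0\}=1,\qquad r:=\max_{\mathbb T}\operatorname{Re}s>0 .
$$

This assumption is in force throughout. It implies the short-range condition [1, Assumption 3.3]. The matrix $A$ is normal, and its Lyapunov exponents are the numbers $\operatorname{Re}s(\xi)$ with $\xi^N=1$.

An *estimator* $\hat X_t$ is any measurable function of the schedule, the observations up to time $t$, and independent auxiliary randomness. This includes ensemble filters. Its error is $e_t=X_t-\hat X_t$. Given the schedule and the observations, $[X_t]_i$ is Gaussian, with a standard deviation $\sigma_i(t)$ that depends only on the schedule before time $t$. Absolute moments of a Gaussian variable are smallest about its mean, so for every $q>0$

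$$
\mathbb E|[e_t]_i|^q\ge c_qF(t),\qquad F(t):=\mathbb E\,\sigma_i(t)^q,\qquad c_q:=\mathbb E|\mathcal N(0,1)|^q. \tag{2.1}
$$

Equality holds for the conditional mean, which is the Kalman–Bucy filter when $\varepsilon>0$. By symmetry, $F$ does not depend on $i$.

We use the classical minimum-energy description of the posterior; see [12]. For a given schedule, call an absolutely continuous path $x:[0,t]\to\mathbb R^N$ *admissible* if there are $n$ and $v$ with

$$
\dot x=Ax+\sqrt2\,n,\qquad H_{J(\cdot)}x=\sqrt\varepsilon\,v,\qquad |x(0)|^2+\|n\|_{L^2}^2+\|v\|_{L^2}^2\le1 .
$$

Then

$$
\sigma_i(t)=\sup\{|x_i(t)|:x\text{ admissible}\}. \tag{2.2}
$$

A short proof is included in Appendix 6.1.

## 3 Limits of signal tracking

Let $\mathcal L$ be the class of subharmonic functions $V$ on $\mathbb C$ with $V\le\log^+|z|+O(1)$. For $\tau\ge0$, let $\mathcal L_\tau$ consist of those $V\in\mathcal L$ that satisfy the obstacle condition

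$$
V(z)\le\tau(\operatorname{Re}s(z))_++\log^+|z|,\qquad z\ne0 .
$$

The *gap exponent* of the drift is

$$
\Gamma(a):=\sup\{V(z)-a\tau:\ \tau\ge0,\ V\in\mathcal L_\tau,\ z\in\mathbb T\},\qquad a\ge0. \tag{3.1}
$$

Here $\tau$ represents the lifetime of a gap divided by its length, and $a$ is the price paid per unit of lifetime.

For an integer $L\ge1$ and $T\ge0$, let $\mathcal P(L,T)$ be the set of polynomials $\Phi$ of degree at most $L$ with

$$
|\Phi(z)|\le e^{T(\operatorname{Re}s(z))_+}\max(1,|z|)^L,\qquad z\neq0.
$$

We write $\|\Phi\|=\max_{\mathbb T}|\Phi|$.

**Lemma 3.1 (Gap exponent).** The function $\Gamma$ is finite, non-negative, non-increasing and continuous on $[0,\infty)$. It is positive exactly for $a<r$. Moreover,

$$
\Gamma(a)=\sup_{L,\,T,\ \Phi\in\mathcal P(L,T)}\frac{\log\|\Phi\|-aT}{L}. \tag{3.2}
$$

The proof is in Appendix 6.1.

### 3.1 Fixed observations

Every polynomial in $\mathcal P(L,T)$ produces a perturbation that the observations cannot see.

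**Lemma 3.2 (Error hidden in a gap).** Let $\Phi\in\mathcal P(L,T)$, $N>L+4\rho$ and $t\ge T+1$. Suppose that no site of $[-\rho,L+\rho]$ is observed during $[t-T-1,t]$. Then, with $c>0$ depending only on $s$,

$$
\max_{0\le j\le L}\sigma_j(t)\ge\frac{c}{\sqrt{L+T}}\Big(\frac{\|\Phi\|}{L+1}-1\Big).
$$

The proof is in Appendix 6.2.

The converse is more delicate. An isolated sensor need not close a gap, because perturbations on its two sides can cancel at the sensor. Arithmetic progressions of sensors do close it, apart from finitely many resonant frequencies. Fix an integer $m_0\geq1$. Call $j$ a *cut* of $J$ if, for some $1\le m\le m_0$, all the sites $j+ml$ with $|l|\le\rho$ belong to $J$.

Between two switches, an admissible path satisfies, after a shift of time,

$$
\|\dot x-Ax\|_{L^2(0,T)}\le\sqrt2,\qquad\|H_Jx\|_{L^2(0,T)}\le1. \tag{3.3}
$$

**Lemma 3.3 (Error between two cuts).** There are an integer $d\ge1$, a non-zero Laurent polynomial $Q$ with exponents in $[-d,d]$, and a constant $C$, all depending only on $s$ and $m_0$, with the following property. If $x$ satisfies (3.3) with $T>0$, and $j_0<k-d$ and $j_1>k+d$ are cuts, then for all $a\ge0$

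$$
|(Qx(T))_k|\le Ce^{aT+\Gamma(a)(j_1-j_0)}\sum_{j=j_0-d}^{j_1+d}\big(|x_j(0)|+\sqrt T\big).
$$

The factor $Q$ accounts for the resonances. It can be removed at only polynomial cost by using sensors that may be far away. Call $i$ an *anchor* if every site within distance $2d+\rho$ of $i$ is observed. Let $D\ge1$ be the least integer such that both $[-D,0]$ and $[0,D]$ contain an anchor. If there is no anchor, put $D=N$.

**Lemma 3.4 (Removal of resonances).** Let $0<h\le1$ with $h\sum|s_k|\le\frac12$, and let $x$ satisfy (3.3) with $T\ge h$.

1. If $J$ has an anchor, or if $|J|\ge pN$ and $N$ is a sufficiently large prime, then
$$
|x_0(T)|\le C_hD^{4d+1}\Big(1+\sum_{|k|\le D}|(Qx(T))_k|\Big).
$$
2. If $D\le M<N$, then $|x_0(T)|\le C_{h,M}$.

The constants do not depend on $N$, $J$, $T$ or $x$.

Both lemmas are proved in Appendix 6.3.

### 3.2 Randomised observations

For a random $J$, let $L_k=j_1-j_0$, where $j_0<k-d$ and $j_1>k+d$ are the nearest cuts satisfying these inequalities. On the exponential scale, an interval without cuts is almost as unlikely as an interval without sensors.

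**Lemma 3.5 (Distances to cuts and anchors).** Let $0<\beta<-\log(1-p)$. One can choose $m_0$ and $C,c_1>0$ such that, for all large $N$, every set of size $N_J$ has a cut and

$$
\mathbb P(L_k\ge\ell)\le Ce^{-\beta\ell},\qquad\mathbb P(D\ge\ell)\le Ce^{-c_1\ell},\qquad \ell\ge0 .
$$

This leads to the main result.

**Theorem 3.6 (Critical observation density).** Let Assumption 2.1 hold, let $q,\lambda>0$, and put

$$
p_c(q,\lambda):=1-\exp\big(-q\,\Gamma(\lambda/q)\big).
$$

There are constants $c,C,N_0>0$, depending only on $s,p,q,\lambda$, such that the following hold for all $\varepsilon\in[0,1]$ and every index $i$.

1. If $p<p_c(q,\lambda)$ and $\min(t,N)\ge N_0$, then every estimator satisfies
$$
\mathbb E|[e_t]_i|^q\ge e^{c\min(t,N)}.
$$
2. If $p>p_c(q,\lambda)$ and $N\ge N_0$, then the conditional mean satisfies
$$
\mathbb E|[e_t]_i|^q\le C
$$
for $0\le t\le cN$. If $N$ is prime, this holds for all $t\ge0$.

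Lemma 3.5 and Theorem 3.6 are proved in Appendix 6.4.

The theorem limits any extension of the estimates of [1] to the Poisson scheme without coverage assumptions. By Lemma 3.1, $p_c(2,\lambda)>0$ exactly when $\lambda<2r$. Below this density no bound of order $\sqrt\varepsilon$ is possible, since part 1 is uniform in $\varepsilon$. Moreover, $p_c(q,\lambda)\to1$ as $q\to\infty$. Hence, for every $p<1$ and every finite $\lambda$, no estimator has an exponential moment of its error bounded uniformly in time and dimension.

Some restriction on $t$ or $N$ is necessary in part 2. Take $s(z)=z+2+z^{-1}$, $4\mid N$ and $p\le\frac12$. The mode $\sin(\pi j/2)$ grows at rate $2$ and, with positive probability, vanishes on $J$. By (2.2), $F(t)\ge c_Ne^{(2q-\lambda)t}$ for $t\ge1$. This diverges when $\lambda=q$, although $p_c(q,q)<p$ for small $q$.

## 4 The number of observed components $N_J$

### 4.1 Comparison with the Lyapunov count

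Let $u(a)$ be the normalised length of $\{z\in\mathbb T:\operatorname{Re}s(z)>a\}$. This is the limiting fraction of Lyapunov exponents that exceed $a$.

**Theorem 4.1 (The sharp factor $\pi$).**

1. For every drift satisfying Assumption 2.1 and every $\lambda>0$, with $u=u(\lambda/2)$,
$$
p_c(2,\lambda)\le\frac{2\sin(\pi u/2)}{1+\sin(\pi u/2)}\le\pi\,u(0).
$$
2. For every $\delta>0$, there are such a drift and a rate $\lambda>0$ with $p_c(2,\lambda)>(\pi-\delta)\,u(0)$.
3. Adding the advection term $v(z-z^{-1})$ to $s$ changes no Lyapunov exponent, yet $\sup_{\lambda>0}p_c(2,\lambda)\to0$ as $v\to\infty$.

The proof is in Appendix 6.5. Within this class, observing as many components as there are positive exponents is thus neither necessary nor sufficient.

### 4.2 Reaction–diffusion chains

**Theorem 4.2 (Explicit critical curve).** Let $(Ax)_j=rx_j+\kappa(x_{j-1}-2x_j+x_{j+1})$ with $0<r\le4\kappa$, and set

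$$
g(\omega)=\operatorname{arccosh}\frac{\sqrt{\omega^2+r^2}+\sqrt{\omega^2+(4\kappa-r)^2}}{4\kappa}.
$$

Then, for $0\le a\le r$,

$$
\Gamma(a)=\frac1\pi\int_0^\infty\arcsin\frac{r-a}{\sqrt{r^2+\omega^2}}\;dg(\omega). \tag{4.1}
$$

For $\kappa=1$, $r=2$ and $q=2$, this gives (1.1).

The proof is in Appendix 6.6. As $\lambda\downarrow0$, the value (1.1) tends to $1-e^{-4\mathsf G/\pi}$, where $\mathsf G$ is Catalan's constant.

## 5 Outlook

The critical density depends on the symbol $s$ throughout the complex plane, whereas the Lyapunov spectrum records only its real part on the unit circle. The curve (1.1) provides an exact benchmark for algorithms that learn $N_J$. It is a demanding one, because the moments are driven by rare gaps that a short simulation may not encounter.

Several questions remain open. We have not treated the critical case $p=p_c$ or lattices of higher dimension. Our theorems also do not cover nonlinear dissipative models such as Lorenz 96, where errors saturate, so they do not contradict the experiments of [1]. It would be interesting to know whether a similar threshold governs the small-noise error in such models.

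## 6 Appendix

Constants $c,C$ may change from line to line. We use standard planar potential theory [14]. In particular, the maximum principle for a subharmonic function bounded above allows finitely many exceptional boundary points. We also use four published results.

- **Siciak [15].** Let $\theta$ be continuous on a compact set $K\subset\mathbb C$, and let $V\in\mathcal L$ satisfy $V\le\theta$ on $K$. For every $z_0$ and $\delta>0$, there are $n\ge1$ and a polynomial $P$ of degree at most $n$ with $|P|\le e^{n\theta}$ on $K$ and $\log|P(z_0)|\ge n(V(z_0)-\delta)$.
- **Szemerédi [17].** Given $k$ and $\delta>0$, for all large $n$, every subset of $n$ consecutive integers with at least $\delta n$ elements contains a $k$-term arithmetic progression.
- **Hoeffding [9, Theorem 4].** The expectation of a continuous convex function of a sum sampled without replacement is at most its value for sampling with replacement.
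- **Tikhonov–Yuditskii [18, Theorem 1.2].** Let $0<u<1$. If a polynomial $P$ of degree $n$ satisfies $|P|\le1$ on a subset of $\mathbb T$ of length at least $2\pi(1-u)$, then $\|P\|\le\cosh\big(n\operatorname{arccosh}\sec(\pi u/2)\big)$.

### 6.1 Proofs of the variational formulas

*Proof of (2.2).* Fix the schedule. The triple $(X_0,W,B)$ defines an isonormal Gaussian process on the Hilbert space of triples $(x(0),n,v)$. Let $x$ solve $\dot x=Ax+\sqrt2\,n$. The variable $[X_t]_i$ corresponds to the functional $x_i(t)$. The observations correspond to the functionals $\int_0^{t'}(H_{J}x+\sqrt\varepsilon\,v)$ with $t'\le t$. The conditional standard deviation is the norm of the first functional restricted to the common kernel of the others. Replacing $v$ by $-v$ gives (2.2). ∎

*Proof of Lemma 3.1.* Since $s$ has a pole at $0$ or $\infty$, we have $\operatorname{Re}s<0$ on some closed disc $|z-z_*|\le R_*$ that avoids $0$. Every $V\in\mathcal L_\tau$ is bounded there by a constant independent of $V$ and $\tau$. The maximum principle gives $V\le C+\log^+(|z-z_*|/R_*)$, so $\Gamma$ is finite.

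As a supremum of non-increasing affine functions, $\Gamma$ is non-increasing, convex and lower semicontinuous. It is therefore continuous on $[0,\infty)$. The choice $V=0$, $\tau=0$ gives $\Gamma\ge0$. The bound $V\le\tau r$ on $\mathbb T$ gives $\Gamma(a)=0$ for $a\ge r$.

For $a<r$, put $V_0=\log^+|z|-\frac14\log2$. Define $V=\max\{V_0,\frac12\log|z|+\tau\operatorname{Re}s\}$ on $\frac12\le|z|\le2$, and $V=V_0$ elsewhere. For small $\tau>0$, the maximum equals $V_0$ near both boundary circles. Hence $V\in\mathcal L_\tau$, and $\Gamma(a)\ge\tau(r-a)>0$.

If $0\ne\Phi\in\mathcal P(L,T)$, then $L^{-1}\log|\Phi|\in\mathcal L_{T/L}$. This proves "$\ge$" in (3.2).

Conversely, let $z_0\in\mathbb T$ and $V\in\mathcal L_\tau$, with $V\le\log^+|z|+b$ and $b>0$. Apply Siciak's theorem on $K=\{R^{-1}\le|z|\le R\}$ with
$$\theta=\log^+|z|+\min\{\tau(\operatorname{Re}s)_+,b\}.$$
By passing to powers of $P$, we may take $n$ arbitrarily large. The maximum principle gives $|P|\le e^{nb}\max(1,|z|)^n$ on $\mathbb C$.

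Put $k=\lceil nb/\log R\rceil$. Outside $K$ we have $|z^kP|\le\max(1,|z|)^{n+2k}$. Together with the bound on $K$, this shows that $z^kP\in\mathcal P(n+2k,n\tau)$. Its quotient in (3.2) is at least $(V(z_0)-a\tau-\delta)\,n/(n+2k)$. Let $n\to\infty$, then $R\to\infty$ and $\delta\to0$. ∎

### 6.2 Proof of the lower bound for a fixed gap

*Proof of Lemma 3.2.* Let $\mathbb T_+=\{z\in\mathbb T:\operatorname{Re}s>0\}$. For $j\in\mathbb Z$ and $0\le t'\le T$, define

$$
y_j(t')=\frac1{2\pi i}\int_{\mathbb T_+}e^{(t'-T)s(z)}\Phi(z)z^{-j-1}\,dz .
$$

Then $\dot y=Ay$ on $\mathbb Z$. The definition of $\mathcal P(L,T)$ gives $|y_j(0)|\le1$. It also gives $|y_j(T)-\Phi_j|\le1$, where $\Phi_j$ is the $j$th coefficient of $\Phi$, because $|\Phi|\le1$ on $\mathbb T\setminus\mathbb T_+$.

We claim that

$$
|y_j(t')|\le C\quad\text{for } j\notin[0,L], \tag{6.1}
$$

with $C$ depending only on $s$. The set $\mathcal C=\{\operatorname{Re}s=0\}$ lies on a real algebraic curve. By Crofton's formula, its length within radius $R$ is $O(R)$.

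For $j>L$, apply Cauchy's theorem on $\{1<|z|<R,\ \operatorname{Re}s>0\}$. The exponential factor has modulus at most one there, so the arcs on $|z|=R$ contribute $O(R^{L-j})\to0$. On $\mathcal C$, the integrand has modulus at most $|z|^{L-j-1}\le|z|^{-2}$, which is integrable over $\mathcal C\cap\{|z|\ge1\}$. For $j<0$, use $\{R^{-1}<|z|<1,\ \operatorname{Re}s>0\}$ instead. The small arcs contribute $O(1/R)$, and the integrand has modulus at most one on $\mathcal C$. This proves (6.1).

Let $x$ equal $y$ on $[-\rho,L+\rho]$ and vanish elsewhere. The residual $\dot x-Ax$ is supported on at most $4\rho$ sites. It involves only values $y_j$ with $j\notin[0,L]$, so it is bounded by (6.1). Extend $x$ by $x(t')=(1+t')x(0)$ on $[-1,0]$, and by zero before that. Since $|x(0)|^2\le L+2\rho+1$, the whole residual has squared $L^2$ norm at most $C(L+T)$.

Place this path on the ring and shift time so that it ends at $t$. It starts from zero and vanishes at every observed site. After division by $C\sqrt{L+T}$, its real and imaginary parts are admissible with $v=0$. The lemma follows from (2.2) and $\max_j|\Phi_j|\ge\|\Phi\|/(L+1)$. ∎

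### 6.3 Proofs of the upper bounds for fixed $J$

*Proof of Lemma 3.3.* For $1\le m\le m_0$, define the Laurent polynomials

$$
\Delta(\zeta,z)=\frac{s(\zeta)-s(z)}{\zeta-z},\qquad R_m(\zeta,z)=\prod_{\omega^m=1,\ \omega\ne1}\Delta(\omega\zeta,z).
$$

By the gcd condition, $s(\omega z)\not\equiv s(z)$ for every root of unity $\omega\ne1$. Hence $R_m(z,z)\not\equiv0$. Put

$$
Q(z)=\prod_{m\le m_0}R_m(z,z),\qquad P_m(\zeta,z)=R_m(\zeta,z)\frac{Q(z)}{R_m(z,z)}.
$$

Since $P_m(z,z)=Q(z)$, we can write $P_m=Q(z)+(\zeta-z)S_m$ with a Laurent polynomial $S_m$. The product $\Delta P_m$ is invariant under $\zeta\mapsto\omega\zeta$ whenever $\omega^m=1$. It therefore contains only the powers $\zeta^{ml}$ with $|l|\le\rho$. Let $d\ge1$ bound the absolute values of all exponents in $Q$, $zS_m$ and $z\Delta P_m$.

Let $m$ and $m'$ be the steps of the cuts $j_0$ and $j_1$, and set

$$
\begin{aligned}
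\Psi(\zeta,z)&=\frac{z}{\zeta-z}\Big[(z/\zeta)^{j_0}P_m-(z/\zeta)^{j_1}P_{m'}\Big]\\
&=Q(z)\sum_{j_0<j\le j_1}(z/\zeta)^j+(z/\zeta)^{j_0}zS_m-(z/\zeta)^{j_1}zS_{m'} .
\end{aligned} \tag{6.2}
$$

Then

$$
(s(\zeta)-s(z))\Psi=(z/\zeta)^{j_0}z\Delta P_m-(z/\zeta)^{j_1}z\Delta P_{m'}. \tag{6.3}
$$

The right side of (6.3) contains $\zeta^{-j}$ only for observed sites $j$. In both (6.2) and (6.3), the coefficient of $\zeta^{-j}$ vanishes unless $j\in[j_0-d,j_1+d]$. It is a Laurent polynomial in $z$ with exponents in the same interval, and its modulus is at most $C\max(|z|^{j_0-d},|z|^{j_1+d})$.

Define the pairing $\langle\sum_j\psi_j\zeta^{-j},x\rangle=\sum_j\psi_jx_j$, so that $\langle\psi,Ax\rangle=\langle s(\zeta)\psi,x\rangle$. Put $\Phi(z)=\langle\Psi(\cdot,z),x(T)\rangle$. By (6.2), the coefficient of $z^k$ in $\Phi$ is $(Qx(T))_k$.

Write $f=\dot x-Ax$ and $\tilde x=\int_0^Te^{(T-t)s(z)}x(t)\,dt$, and define $\tilde f$ in the same way. Integration by parts gives

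$$
x(T)=(A-s(z))\tilde x+e^{Ts(z)}x(0)+\tilde f .
$$

Pair this identity with $\Psi$. By (6.3), the first term involves $\tilde x_j$ only for $j\in J$. Thus (3.3) and the Cauchy–Schwarz inequality give

$$
|\Phi(z)|\le b\,e^{T(\operatorname{Re}s(z))_+}\max(|z|^{j_0-d},|z|^{j_1+d}),\qquad b=C\sum_{j=j_0-d}^{j_1+d}\big(|x_j(0)|+\sqrt T\big).
$$

Hence $b^{-1}z^{d-j_0}\Phi\in\mathcal P(j_1-j_0+2d,T)$. Formula (3.2) bounds $\|\Phi\|$, and therefore every coefficient of $\Phi$. The factor $e^{2d\Gamma(a)}\le e^{2d\Gamma(0)}$ is absorbed into $C$. ∎

*Proof of Lemma 3.4.* **Part 1 with anchors.** Let $i_0\in[-D,0]$ and $i_1\in[0,D]$ be anchors, and put $I=[i_0,i_1]$. If $l$ lies within $2d$ of $i_0$ or $i_1$, then (3.3) bounds both $x_l$ and $\dot x_l$ in $L^2(T-h,T)$. Hence $|x_l(T)|\le C_h$.

Let $x^I$ equal $x(T)$ on $I$ and vanish elsewhere on $\mathbb Z$. We have $(Qx^I)_k=(Qx(T))_k$ when $[k-d,k+d]\subset I$. At most $4d$ other entries of $Qx^I$ are non-zero, and they involve only the values just bounded. Therefore

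$$
\|Qx^I\|_{\ell^1}\le C_h+\sum_{|k|\le D}|(Qx(T))_k|.
$$

If $P$ is a polynomial of degree at most $n$ and $\tilde P=(z-z_*)P$, then $\|P\|_{\ell^1}\le(n+1)\|\tilde P\|_{\ell^1}$. To see this, use $P_k=\sum_{l>k}\tilde P_lz_*^{l-k-1}$ when $|z_*|\le1$, and $P_k=-\sum_{l\le k}\tilde P_lz_*^{l-k-1}$ otherwise. Removing the at most $2d$ linear factors of $Q$ gives $\|x^I\|_{\ell^1}\le CD^{2d}\|Qx^I\|_{\ell^1}$, as required.

**Part 1 without anchors.** Now $D=N$ is prime. Put $\bar x=h^{-1}\int_0^he^{-tA}x(T)\,dt$. By the choice of $h$, the map $x(T)\mapsto\bar x$ is a Fourier multiplier with modulus in $[\frac12,2]$. Duhamel's formula gives $|e^{-tA}x(T)-x(T-t)|\le C$ for $t\le h$. Hence $|\bar x_j|\le C_h$ for $j\in J$.

Let $Z$ be the set of $N$th roots of unity within distance $1/N$ of a zero of $Q$ in $\mathbb C\setminus\{0\}$. Distinct roots of unity are at least $4/N$ apart, so $|Z|\le2d$. At the remaining roots, $|Q|\ge cN^{-2d}$. Consequently

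$$
\bar x_j=\sum_{\xi\in Z}b_\xi\xi^{-j}+x^\perp_j,\qquad|x^\perp|\le CN^{2d}|Qx(T)|.
$$

By Szemerédi's theorem, $J\cap[0,N)$ contains a $2d$-term progression with step $0<m<N$. Since $N$ is prime, the numbers $\xi^{-m}$, $\xi\in Z$, are distinct $N$th roots of unity. Their Vandermonde matrix thus has an inverse of norm at most $CN^{2d}$. Evaluating $\bar x$ on the progression gives $|b_\xi|\le CN^{2d}(C_h+|x^\perp|)$. It follows that $|x(T)|\le2|\bar x|\le C_hN^{4d+1}(1+|Qx(T)|)$.

**Part 2.** Since $D<N$, anchors exist, and $I$ has at most $2M+1$ sites. Let $\Pi$ be the coordinate projection onto $I$ in $\mathbb Z$. The path $\Pi x$ solves a linear system with matrix $\Pi A\Pi$. Its input consists of $\Pi(\dot x-Ax)$ and contributions from observed sites, so it is bounded in $L^2$. The output $(1-\Pi)A\Pi x$ also involves only observed sites.

An eigenvector of $\Pi A\Pi$ with zero output would be a finitely supported eigenvector of $A$ on $\mathbb Z$. No such vector exists, because $s$ is non-constant. By the Hautus criterion the system is observable, so its state at time $T$ is bounded in terms of its input and output on $[T-h,T]$. Up to translation there are finitely many such systems, which gives $C_{h,M}$. ∎

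### 6.4 Proofs for randomised observations

Put $\alpha=-\log(1-p)$.

*Proof of Lemma 3.5.* Fix $\beta'\in(\beta,\alpha)$. Choose $\theta$ large, and then $\delta\in(0,p/4)$ small, so that
$$e^{\theta\delta}(1-p+pe^{-\theta})\le e^{-\beta'}.$$
Choose $m_0$ by Szemerédi's theorem, for density $\delta$ and progressions with $2\rho+1$ terms. If such a progression lies in $J$ and within $m_0$ consecutive sites, its midpoint is a cut. An interval of $\ell$ sites without a cut therefore contains at most $\delta(\ell+m_0)$ observed sites.

Any interval of $\ell\ge N$ sites contains at least $p\ell/2$ observed sites, so cuts exist. The open interval $(j_0,j_1)$ defining $L_k$ contains at most $\delta L_k+C$ observed sites. For large $N$, this forces $L_k\le N$.

By Hoeffding's comparison and Markov's inequality, a given interval of $\ell\le N$ sites contains at most $\delta\ell+C$ observed sites with probability at most

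$$
e^{\theta(\delta\ell+C)}(1-p+pe^{-\theta})^\ell\le C'e^{-\beta'\ell}.
$$

Summing over the lengths and positions of intervals containing $k$ proves the first bound.

For the second bound, reveal the sites of an interval of length $\ell\le pN/2$ one at a time. Each is observed with conditional probability at least $p/2$. With $b=4d+2\rho+1$, the probability of finding no anchor is at most $(1-(p/2)^b)^{\lfloor\ell/b\rfloor}$. Since $D\le N$, this gives the claim for all $\ell$ after decreasing $c_1$. ∎

*Proof of Theorem 3.6, part 1.* Here $\alpha<q\Gamma(\lambda/q)$. Choose $\gamma<\Gamma(\lambda/q)$ and $\alpha'$ with $\alpha<\alpha'<q\gamma$. By (3.2), there are $L$, $T$ and $\Phi\in\mathcal P(L,T)$ with $\|\Phi\|\ge e^{\lambda T/q+\gamma L}$. For every $n$, we have $\Phi^n\in\mathcal P(nL,nT)$.

Put $\ell=nL+2\rho+1$. If $N$ is large and $\ell/N$ is small, a given set of $\ell$ sites is unobserved with probability at least
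$$\Big(1-\frac{N_J}{N-\ell}\Big)^\ell\ge e^{-\alpha'\ell}.$$
Independently, no switch occurs during $[t-nT-1,t]$ with probability $e^{-\lambda(nT+1)}$. Apply Lemma 3.2 to $\Phi^n$ on the intersection of these events. By symmetry of the sites, for large $n$,

$$
(nL+1)F(t)\ge c\,n^{-3q/2}\,e^{n\lambda T+q\gamma nL}\,e^{-n\lambda T-\alpha'nL}=c\,n^{-3q/2}e^{(q\gamma-\alpha')nL}.
$$

Take $n=\lfloor c'\min(t,N)\rfloor$ with $c'$ small, and use (2.1). ∎

*Proof of Theorem 3.6, part 2.* By continuity of $\Gamma$, we can choose $a\in(0,\lambda/q)$, $\nu>1$ and $\beta$ with $\nu q\Gamma(a)<\beta<\alpha$. Take $m_0$ from Lemma 3.5. The parameters $h$ and $M<N$ of Lemma 3.4 will be fixed below.

**A bound over one switching interval.** Let $T$ be the time since the last switch before $t$, with $T=t$ if there was none. The restriction of an admissible path to $[0,t-T]$ is admissible, so $|x_l(t-T)|\le\sigma_l(t-T)$. From (2.2) we obtain

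$$
\sigma_0(t)\le C_{h,M}+\sum_{l\in\mathbb Z}K_l\,\big(1+\sigma_l(t-T)\big), \tag{6.4}
$$

where the coefficients $K_l$ depend only on $T$ and the current set $J$, as follows.

- If $T<h$, Duhamel's formula and Cauchy's estimate for the coefficients of $e^{Ts(z)}$ give $K_l=Ce^{-|l|}$, with $C$ independent of $h$ and $M$.
- If $T\ge h$, and either $J$ has an anchor or $N$ is prime, Lemmas 3.3 and 3.4 give
$$
K_l=C_h(1+T)e^{aT}D^{4d+1}\mathbf 1_{\{D>M\}}\sum_{|k|\le D}e^{\Gamma(a)L_k}\mathbf 1_{\{|l-k|\le L_k+d\}}.
$$
- In the remaining case, $\|e^{TA}\|\le e^{rT}$ gives $K_l=C(1+T)e^{rT}\mathbf 1_{\{0\le l<N\}}$. By Lemma 3.5, the probability that $J$ has no anchor is at most $Ce^{-c_1N}$.

**Moments of the coefficients.** Put $\bar q=\max(1,q)$ and $\|Z\|_*=(\mathbb E|Z|^q)^{1/\bar q}$. This functional is subadditive, and it is multiplicative for independent variables. Hölder's inequality with exponent $\nu$ and Lemma 3.5 give

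$$
\Big\|D^{4d+1}\mathbf 1_{\{D\ge\max(M,|k|)\}}\;e^{\Gamma(a)L_k}\mathbf 1_{\{L_k\ge|l-k|-d\}}\Big\|_*\le Ce^{-c(M+|k|+|l-k|)}.
$$

For fixed $T$, let $\chi(T)=3^{\bar q}\big(\sum_l\|K_l\|_*\big)^{\bar q}$. Summing over $k$ and $l$ yields

$$
\chi(T)\le C_0\mathbf 1_{\{T<h\}}+C_he^{-cM}(1+T)^qe^{qaT}+CN^{\bar q}(1+T)^qe^{qrT-c_1N}. \tag{6.5}
$$

Here $C_0$ is independent of $h$ and $M$, and the last term is absent for prime $N$.

Let $t_N=\infty$ for prime $N$, and $t_N=c_1N/(2qr)$ otherwise. Recall that $qa<\lambda$. Choosing first $h$ small, then $M$ large, and finally $N$ large, we obtain

$$
\int_0^{t_N}\lambda e^{-\lambda T}\chi(T)\,dT\le\tfrac12,\qquad\sup_{T\le t_N}e^{-\lambda T}\chi(T)\le C .
$$

**Renewal.** Given $T$, the schedule before time $t-T$ has its unconditioned law and is independent of the current set $J$. Hence (6.4) implies

$$
\mathbb E[\sigma_0(t)^q\mid T]\le C+\chi(T)\big(1+F(t-T)\big).
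$$

The variable $T$ has density $\lambda e^{-\lambda T}$ on $[0,t)$ and an atom of mass $e^{-\lambda t}$ at $t$. Since $F(0)=1$, we conclude that

$$
F(t)\le C+\tfrac12\sup_{t'\le t}F(t'),\qquad t\le t_N.
$$

The supremum is finite, because $\sigma_0(t')\le C(1+t')e^{rt'}$ for every schedule. Therefore $F(t)\le2C$ for all finite $t\le t_N$. The equality case of (2.1) completes the proof. ∎

### 6.5 Proof of the comparison with the Lyapunov count

*Proof of Theorem 4.1.* **Part 1.** The cases $u=0$ and $u=1$ are immediate. Otherwise put $a=\lambda/2$. Every $\Phi\in\mathcal P(L,T)$ satisfies $|\Phi|\le e^{aT}$ on a subset of $\mathbb T$ of length $2\pi(1-u)$. The Tikhonov–Yuditskii inequality and (3.2) give $\Gamma(a)\le\operatorname{arccosh}\sec(\pi u/2)$. Equivalently,
$$e^{-2\Gamma(a)}\ge\frac{1-\sin(\pi u/2)}{1+\sin(\pi u/2)},$$
which proves the claim.

**Part 2.** For $0<b<1$, let $E=\{e^{i\theta}:\pi b\le|\theta|\le\pi\}$. The Green function of its complement, with pole at infinity, is

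$$
G_E(z)=\tfrac12\log|z|+\log\big|y+\sqrt{y^2-1}\big|,\qquad y=\frac{z^{1/2}+z^{-1/2}}{2\cos(\pi b/2)}, \tag{6.6}
$$

where the root is chosen so that the last modulus is at least one. On $\mathbb T$, this function vanishes on $E$ and has maximum $\gamma:=G_E(1)=\operatorname{arccosh}\sec(\pi b/2)\ge\pi b/2$.

Inside and outside $\mathbb T$, the function $G_E-\log^+|z|$ is the Poisson integral of these boundary values. It is therefore at most $\gamma$ everywhere. For small $b$, it is at most $Cb\gamma$ when $|z-1|\ge\frac12$, with an absolute constant $C$. By continuity, the same bound holds within a small distance $\eta$ of $E$, where $\eta<\operatorname{dist}(1,E)$.

Let $E'=\{z:|z-1|\le\frac12,\ \operatorname{dist}(z,E)\ge\eta\}$. The compact sets $E$ and $E'$ are disjoint and symmetric about the real axis. The complement of their union is connected, since one can pass around the tips of $E$. Runge's theorem [5] gives a polynomial $s$ with $\operatorname{Re}s<0$ on $E$ and $\operatorname{Re}s>\frac12$ on $E'$. After symmetrising and perturbing it, we may assume that it has real coefficients and $s_1\ne0$. It then satisfies Assumption 2.1, and $0<u(0)\le b$.

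The function $V=G_E-Cb\gamma$ is at most $\log^+|z|$ outside $E'$, and it belongs to $\mathcal L_{2\gamma}$. Thus, for small $b$ and $\lambda$,

$$
2\Gamma(\lambda/2)\ge2\gamma(1-Cb-\lambda)\ge\pi b\,(1-Cb-\lambda).
$$

Letting $b$ and $\lambda$ tend to zero proves part 2.

**Part 3.** For $z=|z|e^{i\theta}$, we have $\operatorname{Re}(z-z^{-1})=(|z|-|z|^{-1})\cos\theta$. This vanishes on $\mathbb T$, so the Lyapunov exponents are unchanged. For small $\eta>0$, it is negative on the two arcs

$$
\{(1-\eta)e^{i\theta}:|\theta|\le\tfrac\pi2-\eta\},\qquad\{(1+\eta)e^{i\theta}:|\theta-\pi|\le\tfrac\pi2-\eta\}.
$$

For large $v$, the new symbol satisfies Assumption 2.1 and has negative real part on both arcs. Every $V\in\mathcal L_\tau$ is then at most $\eta$ on them. By the maximum principle, $V$ is bounded everywhere by $\eta$ plus the Green function of either arc. Each point of $\mathbb T$ lies within $2\eta$ of one of the arcs. By (6.6), after rotation and scaling, the corresponding Green function tends to zero there uniformly as $\eta\to0$. Hence $\Gamma(0)\to0$ as $v\to\infty$. ∎

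### 6.6 Proof of the explicit critical curve

*Proof of Theorem 4.2.* By continuity, we may assume $0<a<r$. Here $s(z)=r+\kappa(z-2+z^{-1})$. The formula $G(s(z))=\big|\log|z|\big|$ defines the Green function $G$ of the complement of $[r-4\kappa,r]$. It is subharmonic on $\mathbb C$, vanishes on $[0,r]$, and satisfies $G(i\omega)=g(\omega)$.

For $0<b<r$, the map $w=\sqrt{\mu^2-b^2}$ sends $\Omega_b=\{\operatorname{Re}\mu>0\}\setminus(0,b]$ conformally onto the right half-plane. At $w=iy$, the boundary values of $G$ become

$$
\hat g(y)=g\big(\sqrt{y^2-b^2}\big)\ \text{ for }|y|\ge b,\qquad \hat g(y)=0\ \text{ for }|y|<b.
$$

Let $U(w)$ be the Poisson integral of $\hat g$, and put

$$
H(\mu)=2\tau\operatorname{Re}(\mu-w)+U(w).
$$

This function is harmonic on $\Omega_b$ and equals $2\tau\operatorname{Re}\mu+G$ on the boundary. Since $\mu-w=b^2/(\mu+w)$ and $\hat g(y)-\log|1+iy|$ is bounded, $H$ is non-negative and $H-G$ is bounded. For real $\mu>b$, integration by parts gives

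$$
U(w)=\frac2\pi\int_0^\infty\arctan\frac wy\,d\hat g(y)=\frac2\pi\int_0^\infty\arcsin\frac{w}{\sqrt{\mu^2+\omega^2}}\,dg(\omega). \tag{6.7}
$$

**Upper bound.** Let $V\in\mathcal L_\tau$. On $s^{-1}(\Omega_b)$, the function $2V(z)-\log|z|-H(s(z))$ is subharmonic and bounded above. Its upper limit is at most zero at every boundary point other than $0$ and $\infty$. It is therefore non-positive.

Let $z\in\mathbb T$ and $\mu=s(z)$. If $\mu\le a$, then $V(z)\le a\tau$. If $\mu>a$, choose $b^2=a(2\mu-a)$, so that $w=\mu-a$. Then (6.7) gives

$$
V(z)-a\tau\le\frac1\pi\int_0^\infty\arcsin\frac{\mu-a}{\sqrt{\mu^2+\omega^2}}\,dg(\omega).
$$

The integrand increases with $\mu$, and $\mu\le r$. This proves "$\le$" in (4.1).

**Lower bound.** Choose

$$
b^2=a(2r-a),\qquad2\tau=\frac1\pi\int_{\mathbb R}\frac{\hat g(y)}{y^2}\,dy .
$$

Then $U(w)\le2\tau w$ for real $w\ge0$. We claim that

$$
G\le H\le G+2\tau\operatorname{Re}\mu\qquad\text{for }\operatorname{Re}\mu\ge0. \tag{6.8}
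$$

Both inequalities hold on the imaginary axis and on $[0,b]$, by the boundary values of $H$. They hold on $[b,r]$ because there $G=0$, $H\ge0$ and $U(w)\le2\tau w$. The maximum principle on $\{\operatorname{Re}\mu>0\}\setminus(0,r]$ gives (6.8).

Extend $H$ continuously to $\mathbb C$ by setting $H=G$ on the left half-plane. We check that this extension is subharmonic. We have $H\ge G$ everywhere, with equality on the imaginary axis. The sub-mean inequality on that axis is therefore inherited from $G$.

As $\mu$ approaches a point of the slit $(0,b)$ from either side, $w\to iy_0$ with $0<|y_0|<b$. Consequently

$$
\frac{U(w)}{\operatorname{Re}w}\longrightarrow\frac1\pi\int_{\mathbb R}\frac{\hat g(y)}{(y-y_0)^2}\,dy>2\tau .
$$

The strict inequality holds because $\hat g$ is even and $(y-y_0)^{-2}+(y+y_0)^{-2}>2y^{-2}$ for $y\ge b$. Thus $H\ge2\tau\operatorname{Re}\mu$ near that point, with equality on the slit. This gives the local sub-mean inequality there. The remaining point $b$ is removable, since $H$ is continuous.

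Set $V(z)=\frac12\big(\log|z|+H(s(z))\big)$. The difference $V-\log^+|z|$ is bounded, so $V$ extends subharmonically across $0$. By (6.8), $V\in\mathcal L_\tau$. Finally, $V(1)=a\tau+\frac12U(r-a)$, and (6.7) proves "$\ge$" in (4.1).

**The example (1.1).** For $\kappa=1$ and $r=2$, we have $\sqrt{4+\omega^2}=2\cosh g(\omega)$. Hence, with $k=1-a/2$,

$$
\Gamma(a)=\frac1\pi\int_0^\infty\arcsin\frac{k}{\cosh x}\,dx .
$$

The integral vanishes at $k=0$. Its derivative in $k$ is $\int_0^\infty(\cosh^2x-k^2)^{-1/2}dx$, which equals $\mathbf K(k)$ by the substitution $\sin\varphi=1/\cosh x$. Taking $a=\lambda/2$ gives (1.1). ∎
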